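# A Square-Root Law for Certainty Equivalence in Team-Optimal Control of Mean-Field Coupled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ Markov decision processes, coupled through the empirical distribution of their states, is considered over a finite horizon $T$. Arabneydi and Aghdam showed that a certainty equivalent strategy, which uses no communication, loses $O(1/\sqrt n)$ relative to mean-field sharing. This paper shows that their bound is the endpoint of a sharp law. Let each agent read the entire memory of $k$ agents at every step, and put $K=\min\{n,k^T\}$. For smooth models, no strategy on any such network improves on certainty equivalence by more than $O(\sqrt K/n)$, up to a logarithm that disappears when the optimal limit trajectories have full support. For costs of class $C^{1,\alpha}$ with $0<\alpha<1$, the order is $n^{-1/2}(K/n)^{\alpha/2}$. Both orders are attained, and neither convexity nor uniqueness of the optimizer is assumed. The exact coefficient of $1/\sqrt n$ in the optimality gap is also identified. No network with $K=o(n)$ can reduce it.

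## I. Introduction

### A. Motivation

In a mean-field team, many similar agents minimize a common cost and interact through the empirical distribution of their states. If this distribution is announced at every step, an optimal homogeneous strategy can be found by dynamic programming [2]. Such an announcement requires data from the whole population. Arabneydi and Aghdam [1] proved that, for Lipschitz models, the agents can use a deterministic forecast instead and lose only $O(1/\sqrt n)$.

Bounds of this order are known in several settings. They were obtained for a central controller in [3], for local policies with a small discount factor in [4], in continuous time in [5], and with a common hidden state in [6]. General state spaces are treated in [7], [8]. Faster rates are known under additional structure, such as convexity [9] or a unique and stable optimizer [10]. For restless bandits with a unique fluid optimum, a centralized policy based on a Gaussian correction has gap $\tilde O(1/n)$ [11]. The works [12], [13] estimate the mean-field from a sample of $k$ agents and bound the resulting loss, which is $\tilde O(1/\sqrt k)$ in [12].

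These results do not say how much a limited network can *gain* over no communication. The bound of [1] leaves room for a scheme in which each agent consults a few neighbors and thereby recovers most of the loss. Excluding all such schemes is difficult for two reasons. The information structure is non-classical, so that agents can signal through the dynamics. Moreover, agents who consult the same neighbors can keep the mean-field random in the limit.

This paper strengthens the main theorem of [1] in three ways.

1. The certainty equivalent strategy is compared with all strategies on all networks of a given reach $K$, including randomized, heterogeneous and history-dependent strategies. For smooth models the gap is $O(\sqrt K/n)$, up to at most a logarithm (Theorem 1). The rate of [1] is the case $K=n$.
2. The dependence on $n$, $K$ and the smoothness of the cost is shown to be sharp, apart from that logarithm (Theorem 2). In particular, the order $1/\sqrt n$ cannot be improved at $K=n$. Under a Lipschitz condition alone, it cannot be improved even at $K=2$.
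3. For smooth models, the bound at $K=n$ is replaced by an exact limit, with a criterion for this limit to be positive (Theorem 3 and Proposition 1). Certainty equivalence achieves the best limit among all strategies of reach $o(n)$ (Corollary 1).

The closest antecedents of the third result are the central limit theorems of [3] and the Gaussian program of [11]. In contrast to [3], the constant for the optimal value is identified here. In contrast to [11], it arises from a choice among several optimizers.

Several tools are borrowed. Lemma 1 is a weak-error estimate of the type proved in [14]. Lemma 2 uses the costate of the discrete maximum principle. The halving identity in Lemma 3 comes from Bernoulli factories [15] and antithetic multilevel Monte Carlo [16]. Lemma 4 adapts Glaeser's inequality [17] to the simplex. The first step of Lemma 5 is the familiar bound on the correlation between a sum and a function of a few of its terms [18].

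Section II sets up the model and the networks. Section III contains the results, and Section IV concludes. The proofs of sharpness and of the exact constants are in the Appendix.

### B. Notation

Write $\mathbb N_k=\{1,\dots,k\}$ and $x_{1:t}=(x_1,\dots,x_t)$. For a finite set $\mathcal E$, $\Delta(\mathcal E)$ is the probability simplex and $\delta_e$ is the point mass at $e$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $\ell_1$ norm and the standard inner product, summed over all indices including time.

A function on a simplex is of class $C^{1,\alpha}$ if it extends to the ambient space with a locally $\alpha$-Hölder gradient. The class $C^3$ is defined similarly. Extensions are fixed once and need not be non-negative.

The positive constants $C,c$ may change from line to line. They depend on the model, including $T$, but never on $n$, the network or the strategy.

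## II. Problem Formulation

Agent $i\in\mathbb N_n$ has state $x^i_t\in\mathcal X$ and action $u^i_t\in\mathcal U$ at time $t\in\mathbb N_T$, where $\mathcal X$ and $\mathcal U$ are finite. The mean-field is $m_t=\frac1n\sum_i\delta_{x^i_t}$. The initial states are i.i.d. with law $z_1$. A random seed $\omega$, independent of the initial states, is known to everyone and supplies all randomization.

Given $\omega$ and all states and actions up to time $t$, the next states are independent, and
$$x^i_{t+1}\sim P_t(\cdot\mid x^i_t,u^i_t,m_t).$$
A strategy $\mathbf g$ has cost
$$J(\mathbf g)=\mathbb E\Big[\sum_{t=1}^T\frac1n\sum_{i=1}^n\ell_t(x^i_t,u^i_t,m_t)\Big].$$

A *network* with parameters $k_1,\dots,k_T\ge1$ and $b\ge0$ consists of contact sets $A^i_t\ni i$ with $|A^i_t|\le k_t$, and sets $B_t$ of broadcasting agents with $|B_t|\le b$. These subsets of $\mathbb N_n$ are arbitrary functions of $\omega$. Starting from empty memories $Y^i_0$, define
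$$
\begin{aligned}
M^i_t&=(Y^i_{t-1},x^i_t), & I^i_t&=(M^j_t:\ j\in A^i_t\cup B_t),\\
u^i_t&=g^i_t(I^i_t,\omega), & Y^i_t&=(I^i_t,u^i_t).
\end{aligned}\tag{1}
$$
Thus $M^i_t$ and $Y^i_t$ are the memories of agent $i$ before and after round $t$. Messages have unlimited length, and the control laws $g^i_t$ are arbitrary measurable functions. The *reach* of the network is
$$\min\{n,\ k_1\cdots k_{T-1}(k_T+b)\}.$$

For $K\in\mathbb N_n$, let $J_{n,K}$ be the infimum of $J$ over all networks of reach at most $K$ and all strategies on them. Then $J_{n,1}$ is the fully decentralized optimum and $J_{n,n}$ is the centralized optimum. The benchmark $J^*$ of [1] is the optimal cost over mean-field sharing laws $u^i_t=g_t(x^i_t,m_t)$, so $J_{n,n}\le J^*$.

**Problem 1.** Find a fully decentralized strategy $\hat{\mathbf g}$, independent of $n$, for which $J(\hat{\mathbf g})-J_{n,K}$ has the smallest possible order, uniformly in $1\le K\le n$.

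## III. Main Results

Let $\mathcal D=\Delta(\mathcal X\times\mathcal U)^T$. For $\mu\in\mathcal D$, write $m_t$ for the state marginal of $\mu_t$. Write $\mu_t(u|x)$ for its conditional law, chosen arbitrarily when $m_t(x)=0$. Define
$$c_t(\mu_t)=\sum_{x,u}\mu_t(x,u)\ell_t(x,u,m_t),\qquad F_t(\mu_t)=\sum_{x,u}\mu_t(x,u)P_t(\cdot|x,u,m_t),$$
$$\Phi(\mu)=\sum_{t=1}^Tc_t(\mu_t),\qquad \xi_1(\mu)=m_1-z_1,\qquad \xi_{t+1}(\mu)=m_{t+1}-F_t(\mu_t).$$
Call $\mu$ *feasible* if $\xi(\mu)=0$. Let $\hat V$ be the minimum of $\Phi$ over feasible sequences, and let $\mathcal D^\star$ be the set of minimizers. For continuous data this set is non-empty and compact.

Fix any $\hat\mu\in\mathcal D^\star$. Under the *certainty equivalent strategy* $\hat{\mathbf g}$, the agents draw independently
$$u^i_t\sim\hat\mu_t(\cdot\mid x^i_t).\tag{2}$$

Three increasingly strong conditions are considered. Regularity always refers to the argument $m$.

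**Assumption 1.** The functions $P_t$ and $\ell_t$ are Lipschitz.

**Assumption 2.** The functions $P_t$ are $C^{1,1}$, and the functions $\ell_t$ are $C^{1,\alpha}$ for some $\alpha\in(0,1]$.

**Assumption 3.** The functions $P_t$ and $\ell_t$ are $C^3$, and every $\mu\in\mathcal D^\star$ satisfies $m_t(x)>0$ for all $t,x$.

**Remark 1.** Assumption 1 is the hypothesis of [1]. Every polynomial model satisfies Assumption 2 with $\alpha=1$, even if some transition probabilities vanish. It also satisfies Assumption 3 if, for example, $z_1$ and all $P_t$ are positive.

Along the $n$-agent system, $\mu_t$ denotes the empirical distribution $\frac1n\sum_i\delta_{(x^i_t,u^i_t)}$, and $\xi=\xi(\mu)$. Given the past, $n\xi_t(y)$ is a sum of $n$ independent centered variables bounded by one. Hence every strategy satisfies
$$J(\mathbf g)=\mathbb E\,\Phi(\mu),\qquad \mathbb E\|\xi\|^2\le C/n.\tag{3}$$

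**Lemma 1.** *Under Assumption 1, $|J(\hat{\mathbf g})-\hat V|\le Cn^{-1/2}$. Under Assumption 2, $|J(\hat{\mathbf g})-\hat V|\le Cn^{-(1+\alpha)/2}$.*

*Proof.* Put $e_t=\mu_t-\hat\mu_t$ and $\Psi_t(\rho)(y,u)=F_t(\rho)(y)\,\hat\mu_{t+1}(u|y)$, so that $\Psi_t(\hat\mu_t)=\hat\mu_{t+1}$. Given the states and actions up to time $t$, the vector $\mu_{t+1}$ has mean $\Psi_t(\mu_t)$, and its coordinates have variance at most $1/n$. Also, $\mathbb Ee_1=0$ and $\mathbb E\|e_1\|^2\le C/n$. Since $\Psi_t$ is Lipschitz, induction gives $\mathbb E\|e_t\|^2\le C/n$. This proves the first claim.

Under Assumption 2, a Taylor expansion of $\Psi_t$ gives
$$\|\mathbb Ee_{t+1}\|\le C\|\mathbb Ee_t\|+C\,\mathbb E\|e_t\|^2,$$
so $\|\mathbb Ee_t\|\le C/n$. The second claim follows from
$$|\mathbb Ec_t(\mu_t)-c_t(\hat\mu_t)|\le C\|\mathbb Ee_t\|+C\,\mathbb E\|e_t\|^{1+\alpha}.\qquad\blacksquare$$

An arbitrary strategy need not stay near any fixed trajectory, so its cost will be linearized around the realized one. Under Assumption 2, define the *costate* $\lambda(\mu)$ of any $\mu\in\mathcal D$ by $\lambda_{T+1}=0$ and
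$$Q_t(x,u)=\frac{\partial c_t(\mu_t)}{\partial\mu_t(x,u)}+\Big\langle\lambda_{t+1},\frac{\partial F_t(\mu_t)}{\partial\mu_t(x,u)}\Big\rangle,\qquad \lambda_t(x)=\min_uQ_t(x,u).\tag{4}$$
By backward induction, $\lambda$ is bounded and $\alpha$-Hölder on $\mathcal D$.

Put $R_t(x,u)=Q_t(x,u)-\lambda_t(x)\ge0$. Then $R(\mu)$ is the gradient at $\nu=\mu$ of $\nu\mapsto\Phi(\nu)-\langle\lambda(\mu),\xi(\nu)\rangle$. Therefore, for all $\mu,\nu\in\mathcal D$,
$$\big|\Phi(\nu)-\Phi(\mu)-\langle\lambda(\mu),\xi(\nu)-\xi(\mu)\rangle-\langle R(\mu),\nu-\mu\rangle\big|\le C\|\nu-\mu\|^{1+\alpha}.\tag{5}$$

**Lemma 2.** *The following statements hold for every $\mu\in\mathcal D$.*

*(a) Under Assumption 1, $\Phi(\mu)\ge\hat V-C\|\xi(\mu)\|$.*

*(b) Under Assumption 2,*
$$\Phi(\mu)\ge\hat V+\langle\lambda(\mu),\xi(\mu)\rangle-C\|\xi(\mu)\|^{1+\alpha}.\tag{6}$$
*If $\mu\in\mathcal D^\star$, then also $\langle R(\mu),\mu\rangle=0$.*

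*(c) Under Assumption 3, (6) holds with $\alpha=1$ and with $\lambda$ replaced by a $C^{1,1}$ function $\tilde\lambda$.*

*Proof.* Given kernels $\pi_t(u|x)$, construct a feasible sequence $\mu'$, called the *repair* of $\mu$, forward in time. Set $m'_1=z_1$.

- If $m'_t(x)\le m_t(x)$, obtain $\mu'_t(x,\cdot)$ by scaling the row $\mu_t(x,\cdot)$ down to total mass $m'_t(x)$.
- Otherwise, obtain it by adding $(m'_t(x)-m_t(x))\pi_t(\cdot|x)$ to that row.

Then set $m'_{t+1}=F_t(\mu'_t)$. One has $\|\mu'_t-\mu_t\|=\|m'_t-m_t\|$ and $\|m'_{t+1}-m_{t+1}\|\le C\|\mu'_t-\mu_t\|+\|\xi_{t+1}(\mu)\|$. Thus
$$\|\mu'-\mu\|\le C\|\xi(\mu)\|.\tag{7}$$
Since $\Phi(\mu')\ge\hat V$, part (a) follows.

For (b), let $\pi_t(\cdot|x)$ be a point mass at a minimizer in (4). The repair adds mass only where $R=0$ and removes it where $R\ge0$. Hence $\langle R(\mu),\mu'-\mu\rangle\le0$, and (5) and (7) give (6).

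Now let $\mu\in\mathcal D^\star$ and $\theta\in(0,1)$. Move a fraction $\theta$ of each row of $\mu$ to its minimizing action, and repair the result with the same $\pi$. This produces a feasible $\nu$ with $\|\nu-\mu\|\le C\theta$ and $\langle R(\mu),\nu\rangle\le(1-\theta)\langle R(\mu),\mu\rangle$. By (5),
$$0\le\Phi(\nu)-\Phi(\mu)\le-\theta\langle R(\mu),\mu\rangle+C\theta^{1+\alpha}.$$
Dividing by $\theta$ and letting $\theta\to0$ completes (b).

For (c), put $\underline m(\mu)=\min_{t,x}m_t(x)$, and choose $\delta>0$ with $\underline m>2\delta$ on $\mathcal D^\star$. Where $\underline m>0$, define $\bar\lambda$ and $\bar R$ as above, with the minimum in (4) replaced by the average under $\mu_t(\cdot|x)$. These functions are $C^2$. Let $\zeta$ be smooth, equal to zero on $(-\infty,\delta]$ and to one on $[2\delta,\infty)$. Then $\tilde\lambda=\bar\lambda\prod_{t,x}\zeta(m_t(x))$, extended by zero, is $C^2$.

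If $\underline m(\mu)\ge2\delta$, repair $\mu$ with $\pi_t=\mu_t(\cdot|\cdot)$. This only rescales rows, so $\langle\bar R,\mu'-\mu\rangle=0$. Inequality (5) also holds for $(\bar\lambda,\bar R)$, and the claim follows.

On the compact set $\{\underline m\le2\delta\}$, the continuous function $\max\{\|\xi\|,\Phi-\hat V\}$ is positive, hence at least some $\varepsilon>0$. Where $\|\xi\|\ge\varepsilon$, the claim holds for large $C$ by boundedness. Where $\Phi\ge\hat V+\varepsilon$, it follows from $|\langle\tilde\lambda,\xi\rangle|\le\varepsilon+C\|\xi\|^2$. $\blacksquare$

By (6), a team can gain at first order only by correlating $\lambda(\mu)$ with $\xi$. The next three lemmas bound this correlation.

For $q\in\Delta(\mathcal E)$ and a vector $v$ vanishing outside the support of $q$, put
$$\chi(v,q)=\Big(\sum_{e:\,q(e)>0}\frac{v(e)^2}{q(e)}\Big)^{1/2}\ge\|v\|.$$
Note that $q\pm v\in\Delta(\mathcal E)$ implies $|v(e)|\le q(e)$ for every $e$.

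Given labels $e^1,\dots,e^n\in\mathcal E$, draw auxiliary indices $j_1,j_2,\dots$ independently and uniformly from $\mathbb N_n$. Let $p_N$ be the empirical distribution of $e^{j_1},\dots,e^{j_N}$, and let $\mathbb E_j$ denote expectation over the indices alone.

**Lemma 3.** *Let $h:\Delta(\mathcal E)\to\mathbb R$ and $\beta\in(0,2]$. Suppose that*
$$|h(q+v)+h(q-v)-2h(q)|\le\Lambda\,\chi(v,q)^\beta\quad\text{whenever }q\pm v\in\Delta(\mathcal E).\tag{8}$$
*Then there are functions $D_Nh$, depending only on $h$ and $N$, such that*
$$\mathbb E_jh(p_{2N})-\mathbb E_jh(p_N)=\mathbb E_j\big[D_Nh(p_{2N})\big],\qquad \sup|D_Nh|\le\Lambda\,(|\mathcal E|/N)^{\beta/2}.$$

*Proof.* Given $p_{2N}=q$, the $2N$ sampled labels are in uniformly random order. The conditional law of $v=p_N-q$ therefore depends only on $q$ and $N$. It is symmetric, because the second half of the sample has empirical distribution $q-v$. With expectation taken under this law, set
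$$D_Nh(q)=-\tfrac12\,\mathbb E\big[h(q+v)+h(q-v)-2h(q)\big].$$
The identity follows. The hypergeometric variance is $\mathbb Ev(e)^2=q(e)(1-q(e))/(2N-1)\le q(e)/N$. Thus $\mathbb E\chi(v,q)^2\le|\mathcal E|/N$, and Jensen's inequality gives the bound. $\blacksquare$

An $\alpha$-Hölder function satisfies (8) with $\beta=\alpha$, and a $C^{1,1}$ function satisfies it with $\beta=2$. The next lemma controls what the transitions of $r$ agents reveal about the mean-field. It is essential that its constant is linear in $r$.

**Lemma 4.** *Let Assumption 2 hold. Fix $t$, pairs $(x_l,u_l)_{l\le r}$ and a function $\varphi:\mathcal X^r\to[-1,1]$. Then*
$$H(m)=\sum_{y_1,\dots,y_r}\varphi(y_{1:r})\prod_{l=1}^rP_t(y_l|x_l,u_l,m)$$
*satisfies (8) on $\Delta(\mathcal X)$ with $\beta=2$ and $\Lambda=Cr$.*

*Proof.* **Step 1.** Let $f=P_t(y|x,u,\cdot)$, $m\in\Delta(\mathcal X)$, and $d_e=\langle\nabla f(m),\delta_e-m\rangle$ for $e\in\mathcal X$. For $|\theta|\le m(e)$, the point $m+\theta(\delta_e-m)$ lies in the simplex. Hence there is a constant $L$, independent of $m$, such that $|d_e|\le L$ and
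$$0\le f(m)+\theta d_e+L\theta^2/2\qquad\text{for }|\theta|\le m(e).$$
The choice $\theta=-m(e)d_e/L$ gives $m(e)d_e^2\le2Lf(m)$.

If $v$ sums to zero and vanishes outside the support of $m$, then $\langle\nabla f(m),v\rangle=\sum_ev(e)d_e$. By the Cauchy–Schwarz inequality,
$$\langle\nabla f(m),v\rangle^2\le Cf(m)\,\chi(v,m)^2.\tag{9}$$

**Step 2.** Let $q\pm v\in\Delta(\mathcal X)$ and $\chi=\chi(v,q)$. For $|\tau|<1$, put $f_l(y)=P_t(y|x_l,u_l,q+\tau v)$, and let dots denote derivatives in $\tau$. Since $q+\tau v\ge(1-|\tau|)q$, inequality (9) and Assumption 2 give
$$\dot f_l(y)^2\le\frac{Cf_l(y)\chi^2}{1-|\tau|},\qquad |\ddot f_l(y)|\le C\chi^2\ \text{ for almost every }\tau.$$
In particular, $\dot f_l$ vanishes wherever $f_l$ does.

Under the product law $f_1\otimes\dots\otimes f_r$, the scores $s_l=\dot f_l(y_l)/f_l(y_l)$ are therefore independent and centered, with $\mathbb Es_l^2\le C\chi^2/(1-|\tau|)$. For $\bar H(\tau)=H(q+\tau v)$, the product rule gives, almost everywhere,
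$$|\bar H''(\tau)|\le Cr\chi^2+\mathbb E\Big|\sum_{l\ne l'}s_ls_{l'}\Big|\le Cr\chi^2+\mathbb E\Big(\sum_ls_l\Big)^2+\sum_l\mathbb Es_l^2\le\frac{Cr\chi^2}{1-|\tau|}.$$
Since $\bar H'$ is Lipschitz,
$$|\bar H(1)+\bar H(-1)-2\bar H(0)|=\Big|\int_{-1}^1(1-|\tau|)\bar H''(\tau)\,d\tau\Big|\le Cr\chi^2.\qquad\blacksquare$$

**Lemma 5.** *Let Assumption 2 hold. Fix a deterministic network of reach at most $K$ and a deterministic strategy on it. Let $Z$ be a function of the final memories $Y^i_T$ of at most $r$ fixed agents, with $|Z|\le1$. Then*
$$|\mathbb E[Z\,\xi_s(y)]|\le C\sqrt{rK}/n\qquad\text{for all }s\in\mathbb N_T,\ y\in\mathcal X.$$

*Proof.* Let $\mathcal F_t$ be generated by all states and actions up to time $t$. Write
$$W=n\xi_s(y)=\sum_i\eta^i,\qquad \eta^i=\mathbb 1(x^i_s=y)-\mathbb P(x^i_s=y\mid\mathcal F_{s-1}).$$
For $t\ge s$, let $a_t(r)$ be the supremum of $|\mathbb E[ZW]|$ over sets $A$ with $|A|\le r$ and functions $Z$ of $(M^i_t)_{i\in A}$ with $|Z|\le1$. Define $a'_t(r)$ in the same way, using $(Y^i_t)_{i\in A}$.

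**Step 1: Initial time.** Let $Z$ be a function of $(M^i_s)_{i\in A}$. Given $\mathcal F_{s-1}$, each $\eta^i$ with $i\notin A$ is centered and independent of $Z$. Thus $\mathbb E[ZW]=\mathbb E[Z\sum_{i\in A}\eta^i]$, and
$$a_s(r)\le\sqrt r.\tag{10}$$

**Step 2: Communication.** By (1), any $r$ memories after round $t$ are determined by at most $rk_t+b$ memories before it. Hence
$$a'_t(r)\le a_t(rk_t+b).\tag{11}$$

**Step 3: Transition.** Let $s\le t<T$, and let $Z$ be a function of $(Y^i_t,x^i_{t+1})_{i\in A}$ with $|A|\le r$ and $|Z|\le1$. Then $\mathbb E[Z|\mathcal F_t]=H(m_t)$, where $H$ has the form in Lemma 4 and is determined by $(Y^i_t)_{i\in A}$.

Apply Lemma 3 to the labels $x^1_t,\dots,x^n_t$. Since $\mathbb E_jH(p_N)\to H(m_t)$,
$$H(m_t)=\mathbb E_jH(p_r)+\sum_{l\ge0}\mathbb E_j\big[D_{2^lr}H(p_{2^{l+1}r})\big].$$
Fix the auxiliary indices, which are independent of the system. The first integrand is bounded by one and is a function of at most $2r$ memories $Y^i_t$. The $l$-th integrand in the sum is bounded by $C2^{-l}$, by Lemmas 3 and 4. It is a function of at most $3\cdot2^lr$ such memories. Since $W$ is $\mathcal F_t$-measurable, $\mathbb E[ZW]=\mathbb E[H(m_t)W]$. Therefore
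$$a_{t+1}(r)\le a'_t(2r)+C\sum_{l\ge0}2^{-l}a'_t(3\cdot2^lr).\tag{12}$$

**Step 4: Induction.** For $r\ge\max\{1,b\}$, one has $rk_t+b\le2rk_t$. Since $\sum_l2^{-l/2}<\infty$, inequalities (10)–(12) yield
$$a_t(r)\le C\sqrt{r\,k_s\cdots k_{t-1}}\qquad\text{for }s\le t\le T,\ r\ge\max\{1,b\}.$$
Consequently, for every $r\ge1$,
$$a'_T(r)\le a_T\big(r(k_T+b)\big)\le C\sqrt{r\,k_1\cdots k_{T-1}(k_T+b)}.$$
Also $a'_T(r)\le\mathbb E|W|\le\sqrt n$. Together these bounds give $a'_T(r)\le C\sqrt{rK}$. $\blacksquare$

**Theorem 1.** *For all $1\le K\le n$, the fully decentralized strategy (2) satisfies*
$$0\le J(\hat{\mathbf g})-J_{n,K}\le C\,\epsilon(n,K),$$
*where*
$$
\epsilon(n,K)=
\begin{cases}
n^{-1/2} & \text{under Assumption 1},\\[2pt]
n^{-1/2}(K/n)^{\alpha/2} & \text{under Assumption 2 with }\alpha<1,\\[2pt]
\dfrac{\sqrt K}{n}\log\dfrac{en}{K} & \text{under Assumption 2 with }\alpha=1,\\[6pt]
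\dfrac{\sqrt K}{n} & \text{under Assumption 3}.
\end{cases}
$$
*Moreover, $|J_{n,K}-\hat V|\le C\epsilon(n,K)$.*

*Proof.* The strategy $\hat{\mathbf g}$ is admissible on every network, and $|J(\hat{\mathbf g})-\hat V|\le C\epsilon(n,K)$ by Lemma 1. It remains to prove $J(\mathbf g)\ge\hat V-C\epsilon(n,K)$ for every strategy on a network of reach at most $K$. By conditioning on $\omega$, both the network and the strategy may be taken deterministic. The first case follows from (3) and Lemma 2(a).

**Step 1.** In the other cases, (3) and (6) give
$$J(\mathbf g)\ge\hat V+\mathbb E\langle\lambda(\mu),\xi\rangle-Cn^{-(1+\alpha)/2}.\tag{13}$$
Under Assumption 3, take $\alpha=1$ and use $\tilde\lambda$ in place of $\lambda$.

Label each agent by its trajectory in $\mathcal E=(\mathcal X\times\mathcal U)^T$. This label is a function of its final memory. If $p$ is the empirical distribution of the labels, then $\mu$ is a linear function of $p$.

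Fix $s$ and $y$, and write the $(s,y)$ coordinate of the costate as $h(p)$. The function $h$ is bounded and $\alpha$-Hölder on $\Delta(\mathcal E)$. It satisfies (8) with $\beta=\alpha$, and with $\beta=2$ under Assumption 3.

**Step 2.** For any integer $l_0\ge0$, Lemma 3 gives
$$h(p)=\mathbb E_jh(p_1)+\sum_{l=0}^{l_0-1}\mathbb E_j\big[D_{2^l}h(p_{2^{l+1}})\big]+\big(h(p)-\mathbb E_jh(p_{2^{l_0}})\big).$$
The last term is at most $C2^{-\alpha l_0/2}$ in absolute value. For fixed indices, the $l$-th integrand is bounded by $C2^{-\beta l/2}$ and depends on at most $2^{l+1}$ final memories. Lemma 5 and (3) imply
$$|\mathbb E[h(p)\xi_s(y)]|\le\frac{C\sqrt K}{n}\sum_{l=0}^{l_0}2^{(1-\beta)l/2}+\frac{C\,2^{-\alpha l_0/2}}{\sqrt n}.\tag{14}$$

Under Assumption 2, choose $l_0=\lceil\log_2(n/K)\rceil$. The sum is at most $C(n/K)^{(1-\alpha)/2}$ if $\alpha<1$, and it equals $l_0+1$ if $\alpha=1$. Under Assumption 3 the series converges, and one lets $l_0\to\infty$. In each case (14) is at most $C\epsilon(n,K)$. Summing over $s,y$ in (13) completes the proof. $\blacksquare$

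**Remark 2.** Since $J_{n,n}\le J^*$, the case $K=n$ gives $J(\hat{\mathbf g})\le J^*+C/\sqrt n$, which is the guarantee of [1]. The first line of Theorem 1 is thus of a known type, and the new content is in the other three.

The dynamic program of [1] uses deterministic maps from $\mathcal X$ to $\mathcal U$. If its value equals $\hat V$, its strategy is an instance of (2), and Theorem 1 applies to it unchanged. Otherwise its cost and $J^*$ both converge to a number larger than $\hat V$, and (2) outperforms both for large $n$.

The lower bounds below hold for the *best* fully decentralized strategy, so no other choice of $\hat{\mathbf g}$ can avoid them.

**Theorem 2.**

*(a) For every $T$, there is a two-state affine model satisfying Assumption 3 in which $J_{n,1}=1-1/n$ and $J^*=J_{n,n}\le1-1/\sqrt{3n}$. In this model, for all parameters $(k_{1:T},b)$ of reach $K$, some strategy on a network with these parameters has cost at most $1-\sqrt{K/6}\,/n$.*

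*(b) For every $\alpha\in(0,1)$, there are a model satisfying Assumption 2 and a constant $K_0$ such that*
$$J_{n,1}-J_{n,K}\ge c\,n^{-1/2}(K/n)^{\alpha/2}\qquad\text{for }K_0\le K\le n.$$

*(c) There is a model satisfying Assumption 1 in which $J_{n,1}\ge1/(8\sqrt n)$ and $J_{n,2}\le2/n$ for all $n\ge2$.*

*Proof.* See Appendix A. $\blacksquare$

It remains to identify the coefficient of $1/\sqrt n$ at $K=n$. Put $\Gamma(p)=\operatorname{diag}(p)-pp^\top$ and
$$\Sigma_1=\Gamma(z_1),\qquad \Sigma_{t+1}(\mu)=\sum_{x,u}\mu_t(x,u)\,\Gamma\big(P_t(\cdot|x,u,m_t)\big).$$
A *Gaussian selection* is a random sequence $(G_1,\nu_1,\dots,G_T,\nu_T)$ with two properties:

- $\nu\in\mathcal D^\star$ almost surely;
- given $(G_{1:t-1},\nu_{1:t-1})$, the vector $G_t$ has law $\mathcal N(0,\Sigma_t(\nu))$.

It describes a planner who chooses among the optimal trajectories as the fluctuations are revealed. Define
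$$\kappa=\sup\ \mathbb E\big[-\langle\lambda(\nu),G\rangle\big]\in[0,\infty),\tag{15}$$
where the supremum is over Gaussian selections.

**Theorem 3.** *Under Assumption 2,*
$$\lim_{n\to\infty}\sqrt n\,\big(J(\hat{\mathbf g})-J_{n,n}\big)=\kappa.$$
*Moreover, $\kappa>0$ if and only if there are $t\in\mathbb N_T$ and $\nu,\nu'\in\mathcal D^\star$ such that*
$$\nu_{1:t-1}=\nu'_{1:t-1}\quad\text{and}\quad\Sigma_t(\nu)\big(\lambda_t(\nu)-\lambda_t(\nu')\big)\ne0.\tag{16}$$

*Proof.* See Appendix B. $\blacksquare$

The same argument applies to the exact quantity bounded in [1]. For a sequence $\gamma$ of maps $\gamma_t:\mathcal X\to\mathcal U$, let $\mu^\gamma$ be the feasible sequence it generates. Let $\lambda^\gamma$ be given by (4) at $\mu^\gamma$, with the minimum replaced by evaluation at $u=\gamma_t(x)$. The strategy $\mathbf g^0$ of [1] uses a fixed minimizer of $\gamma\mapsto\Phi(\mu^\gamma)$.

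Define $\kappa_0$ as the supremum of $\mathbb E[-\langle\lambda^\gamma,G\rangle]$ over random sequences $(G_t,\gamma_t)_{t\le T}$ in which $\gamma$ is almost surely such a minimizer, and $G_t$ has law $\mathcal N(0,\Sigma_t(\mu^\gamma))$ given $(G_{1:t-1},\gamma_{1:t-1})$.

**Proposition 1.** *Under Assumption 2, $\sqrt n\,(J(\mathbf g^0)-J^*)\to\kappa_0$.*

*Proof.* See Appendix C. $\blacksquare$

**Corollary 1.** *Let Assumption 2 hold and $K_n=o(n)$. Then*
$$\lim_{n\to\infty}\sqrt n\,\big(J_{n,K_n}-J_{n,n}\big)=\kappa.$$
*Thus, in every such model, (2) attains the smallest leading constant among all strategies of reach $o(n)$.*

*Proof.* Theorem 1 gives $\sqrt n\,(J(\hat{\mathbf g})-J_{n,K_n})\to0$. Apply Theorem 3. $\blacksquare$

**Remark 3.** Suppose that $\kappa>0$ and that a fixed fraction of the loss is to be recovered. With $k$ contacts per step and no broadcasting, this requires $k=\Omega(n^{1/T})$. With broadcasting alone, it requires $b=\Omega(n)$. Both orders suffice in the model of Theorem 2(a).

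## IV. Conclusions

For smooth mean-field coupled Markov chains, a network of reach $K$ improves on the certainty equivalent strategy by at most order $\sqrt K/n$, up to a logarithm, and this order is attained. The $1/\sqrt n$ bound of [1] is the case of full reach. Its exact coefficient is the value of a Gaussian selection problem over the optimal limit trajectories, and networks of sublinear reach cannot reduce it.

The constants depend on the horizon, and the contact sets may not depend on the states. Whether the logarithm in the third line of Theorem 1 is necessary remains open.

## Appendix

### A. Proof of Theorem 2

Let $S_r$ be a sum of $r$ independent fair signs. Since $\mathbb ES_r^2=r$ and $\mathbb ES_r^4\le3r^2$, Hölder's inequality gives $\mathbb E|S_r|\ge\sqrt{r/3}$. In all three models, $\mathcal U=\{\pm1\}$ and cost is incurred only at time $T$. A bar denotes a population average at that time.

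**Part (a).** The states are fair signs that never change, and $\ell_T=1-u\bar x$. Every feasible sequence has uniform state marginals, so Assumption 3 holds.

Without communication, $\mathbb E[u^i_T\bar x]=\mathbb E[u^i_Tx^i_1]/n\le1/n$, with equality for $u^i_T=x^i_1$. Hence $J_{n,1}=1-1/n$. The mean-field sharing law $u=\operatorname{sgn}\bar x$, with ties broken arbitrarily, minimizes the cost pathwise. Hence $J^*=J_{n,n}=1-\mathbb E|S_n|/n$.

Put $N_t=k_1\cdots k_t$ and $N_0=1$. With indices taken modulo $n$, let
$$A^i_t=\{i+jN_{t-1}:0\le j<k_t\},\qquad B_T=\{1+jN_{T-1}:0\le j<b\},$$
and let the earlier sets $B_t$ be empty. By induction, after round $t$ agent $i$ knows the states of agents $i,\dots,i+N_t-1$. The final broadcast reveals the states of agents $1,\dots,bN_{T-1}$.

Each agent therefore knows $r\ge K/2$ distinct states at time $T$. Playing the sign of their sum gives
$$\mathbb E[u^i_T\bar x]=\mathbb E|S_r|/n\ge\sqrt{K/6}\,/n.$$

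In parts (b) and (c), $T=2$ and the state is $(\sigma,a)\in\{\pm1\}^2$. The coordinate $\sigma$ is a fair sign that never changes, while $a_1=1$ and $a_2=u_1$.

**Part (b).** Let $\ell_2=1-\phi(\bar\sigma,\bar a)$, where
$$\phi(v,w)=vw\,(v^2+w^2)^{(\alpha-1)/2},\qquad\phi(0,0)=0.$$
This function is homogeneous of degree $1+\alpha$ and smooth away from the origin, so it is $C^{1,\alpha}$. Feasible sequences have $\bar\sigma=0$. Hence $\hat V=1$, and Theorem 1 gives $J_{n,1}\ge1-Cn^{-(1+\alpha)/2}$.

Put $\psi(w)=\operatorname{sgn}(w)|w|^\alpha$. Then $|\psi(w)-\psi(w')|\le2|w-w'|^\alpha$. For $w\neq0$,
$$|\phi(v,w)-v\psi(w)|\le|v||w|^\alpha\min\{1,v^2/w^2\}\le|v|^{1+\alpha},$$
and the left side vanishes for $w=0$.

Take $k_1=K$, $k_2=1$ and $b=0$, and form $N=\lfloor n/K\rfloor\ge n/(2K)$ disjoint groups of size $K$. All members of group $j$ play the sign $\varepsilon_j$ of the sum of their $\sigma$'s, with a tie resolved by the first member's $\sigma$. The $\varepsilon_j$ are independent fair signs. By symmetry, the sum over group $j$ has conditional mean $\varepsilon_j\mathbb E|S_K|$ given $\varepsilon_j$.

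The remaining agents play alternating signs. With $w=\frac Kn\sum_j\varepsilon_j$, one then has $|\bar a-w|\le1/n$. Therefore
$$
\begin{aligned}
\mathbb E\phi(\bar\sigma,\bar a)&\ge\mathbb E[\bar\sigma\,\psi(w)]-3n^{-(1+\alpha)/2}\\
&=\frac{\mathbb E|S_K|}{n}\Big(\frac Kn\Big)^\alpha\mathbb E|S_N|^{1+\alpha}-3n^{-(1+\alpha)/2}\\
&\ge(cK^{\alpha/2}-3)\,n^{-(1+\alpha)/2}.
\end{aligned}
$$
Thus $J_{n,1}-J_{n,K}\ge(cK^{\alpha/2}-C)n^{-(1+\alpha)/2}$, which proves the claim for $K\ge K_0$.

**Part (c).** Let $\rho$ be the population average of $\sigma a$, and let $\ell_2=|\bar a|+(1/4-\rho)_+$.

For a fully decentralized strategy, condition on $\omega$. Each action $u^i_1$ is then constant or equal to $\pm\sigma^i$. If $r$ agents are of the second kind, then $\mathbb E|\bar a|\ge\mathbb E|S_r|/n$ by symmetry, and $\mathbb E\rho\le r/n$. By Jensen's inequality, the cost is at least
$$\frac{\sqrt{r/3}}{n}+\Big(\frac14-\frac rn\Big)_+\ge\frac1{8\sqrt n}.$$
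The last bound follows from the first term if $r\ge n/8$, and from the second otherwise.

With $k_1=2$, $k_2=1$ and $b=0$, pair the agents. If the two signs in a pair differ, each member plays its own sign. Otherwise the first member plays $+1$ and the second plays $-1$. An unpaired agent plays its own sign. Then $|\bar a|\le1/n$, $\mathbb E\rho\ge1/2$ and $\operatorname{Var}\rho\le1/(2n)$. Since $(1/4-\rho)_+\le(\mathbb E\rho-\rho)^2$, the cost is at most $2/n$. $\blacksquare$

### B. Proof of Theorem 3

By Lemma 1, the limit statement is equivalent to $\sqrt n(\hat V-J_{n,n})\to\kappa$.

Given the past, $\sqrt n\,\xi_t$ is a normalized sum of $n$ independent, centered, uniformly bounded vectors, and its covariance is $\Sigma_t(\mu)$. Its conditional law is therefore within 1-Wasserstein distance $o(1)$ of $\mathcal N(0,\Sigma_t(\mu))$, uniformly over the past. Indeed, any sequence of pasts has a subsequence along which the covariances converge. Along that subsequence, Lindeberg's theorem and the bounded second moments give Wasserstein convergence.

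**Step 1: Upper bound.** Take centralized strategies within $1/n$ of optimal. By (3), every subsequence has a further subsequence along which $(\sqrt n\,\xi,\mu)$ converges in law to some $(G,\nu)$. The limit $\nu$ is feasible, and $\mathbb E\Phi(\nu)=\hat V$ by Theorem 1. Hence $\nu\in\mathcal D^\star$ almost surely.

For every bounded continuous $\psi$ and every vector $\theta$, the uniform approximation above gives
$$\mathbb E\Big[\psi(G_{1:t-1},\nu_{1:t-1})\Big(e^{\mathrm i\langle\theta,G_t\rangle}-e^{-\theta^\top\Sigma_t(\nu)\theta/2}\Big)\Big]=0.$$
Thus $(G,\nu)$ is a Gaussian selection. By (6),
$$\sqrt n\,(\hat V-J_{n,n})\le-\mathbb E\langle\lambda(\mu),\sqrt n\,\xi\rangle+Cn^{-\alpha/2}.$$
The function $\lambda$ is bounded and continuous, and $\sqrt n\,\xi$ is bounded in $L^2$. The right side therefore converges along the subsequence to $-\mathbb E\langle\lambda(\nu),G\rangle\le\kappa$.

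**Step 2: Lower bound.** Fix the law of a Gaussian selection. At time $t$, a central controller uses fresh randomness as follows.

1. It observes $\xi_t$ and draws $G_t$ so that, given the past, $(\sqrt n\,\xi_t,G_t)$ is an optimal 1-Wasserstein coupling whose second marginal is $\mathcal N(0,\Sigma_t(\nu))$. Optimal couplings can be chosen measurably in their marginals [19, Corollary 5.22].
2. It draws $\nu_t$ from its prescribed conditional law given $(G_{1:t},\nu_{1:t-1})$.
3. It divides the agents in each state $x$ among the actions in the support of $\nu_t(\cdot|x)$, in these proportions up to rounding.

Then $(G,\nu)$ has the prescribed law. Let $z_t$ be the state marginal of $\nu_t$. One has
$$\|\mu_t-\nu_t\|\le\|m_t-z_t\|+C/n,\qquad\|m_{t+1}-z_{t+1}\|\le C\|\mu_t-\nu_t\|+\|\xi_{t+1}\|.$$
Hence $\mathbb E\|\mu-\nu\|^2\le C/n$. The law $\mathcal N(0,\Sigma_t(\cdot))$ is uniformly continuous on $\mathcal D$ in Wasserstein distance, so $\mathbb E\|\sqrt n\,\xi-G\|\to0$.

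Let $w_t$ be the mass that $\mu_t$ places outside the support of $\nu_t$. By construction, $w_t$ is the $m_t$-mass of $\{x:z_t(x)=0\}$, and $w_1=0$ almost surely. The conditional mean of $w_{t+1}$ is $f(\mu_t)$, where
$$f(\rho)=\sum_{y:\,F_t(\nu_t)(y)=0}F_t(\rho)(y).$$
This function is non-negative on the simplex and vanishes at $\nu_t$. Its derivative at $\nu_t$ along $\delta_e-\nu_t$ is therefore zero for every $e$ in the support of $\nu_t$. Since $\mu_t-\nu_t=\sum_e\mu_t(e)(\delta_e-\nu_t)$, Taylor's formula gives
$$f(\mu_t)\le C\big(w_t+\|\mu_t-\nu_t\|^2\big).$$
By induction, $\mathbb Ew_t\le C/n$.

By Lemma 2(b), $R(\nu)$ vanishes on the support of $\nu$. Hence $\mathbb E|\langle R(\nu),\mu-\nu\rangle|\le C/n$. Applying (5) around $\nu$ yields
$$J_{n,n}\le\mathbb E\Phi(\mu)=\hat V+n^{-1/2}\,\mathbb E\langle\lambda(\nu),G\rangle+o(n^{-1/2}).$$
Taking the supremum over selections gives $\liminf\sqrt n(\hat V-J_{n,n})\ge\kappa$.

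**Step 3: Positivity.** Suppose that (16) never holds. Then, on $\mathcal D^\star$, the projection of $\lambda_t(\nu)$ onto the range of $\Sigma_t(\nu)$ is a function of $\nu_{1:t-1}$. The vector $G_t$ lies in this range and is conditionally centered. Thus $\mathbb E\langle\lambda_t(\nu),G_t\rangle=0$ for every selection and every $t$, so $\kappa=0$.

Conversely, suppose that (16) holds. Follow the common part of $\nu$ and $\nu'$ until time $t-1$. Then continue with the one having the smaller value of $\langle\lambda_t,G_t\rangle$. This is a Gaussian selection.

The terms of (15) at times $s<t$ vanish because the choice is independent of $G_s$. Those at times $s>t$ vanish because the choice precedes $G_s$. The term at time $t$ equals
$$\tfrac12\,\mathbb E\big|\langle\lambda_t(\nu)-\lambda_t(\nu'),G_t\rangle\big|>0.\qquad\blacksquare$$

### C. Proof of Proposition 1

By [2], $J^*$ is the value of the finite Markov decision process with state $m_t$ and action $\gamma_t:\mathcal X\to\mathcal U$. This value is unchanged if $\gamma_t$ may be randomized and history-dependent.

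For any such policy, the Lipschitz recursion gives $\|\mu-\mu^\gamma\|\le C\|\xi\|$ pathwise. Both $\mu$ and $\mu^\gamma$ are supported on the graph of $\gamma$, where the residual $R$ associated with $\lambda^\gamma$ vanishes. The expansion (5), with this costate, becomes
$$\big|\Phi(\mu)-\Phi(\mu^\gamma)-\langle\lambda^\gamma,\xi\rangle\big|\le C\|\xi\|^{1+\alpha}.\tag{17}$$
Let $\hat V_0=\min_\gamma\Phi(\mu^\gamma)$. For a fixed minimizer, (17) and $\mathbb E\xi=0$ give $J(\mathbf g^0)=\hat V_0+o(n^{-1/2})$.

For optimal policies, $J^*\le J(\mathbf g^0)$ and (17) imply $\mathbb E\Phi(\mu^\gamma)\to\hat V_0$. As in Step 1 of Appendix B, every limit in law of $(\sqrt n\,\xi,\gamma)$ is then admissible in the definition of $\kappa_0$. Since $\Phi(\mu^\gamma)\ge\hat V_0$, (17) gives $\limsup\sqrt n(\hat V_0-J^*)\le\kappa_0$.

Conversely, fix an admissible law of $(G,\gamma)$. Draw $G_t$ and $\gamma_t$ as in Step 2 of Appendix B, and apply $\gamma_t$ to every agent. No rounding is needed. Then $\Phi(\mu^\gamma)=\hat V_0$ and $\mathbb E\|\sqrt n\,\xi-G\|\to0$. By (17),
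$$\liminf_{n\to\infty}\sqrt n\,(\hat V_0-J^*)\ge\mathbb E\big[-\langle\lambda^\gamma,G\rangle\big].$$
Taking the supremum over admissible laws completes the proof. $\blacksquare$
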